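\documentclass[journal, onecolumn, a4paper]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\def\fI{{\mathfrak I}}
\def\fR{{\mathfrak R}}
\def\sX{{\mathscr X}}
\def\sY{{\mathscr Y}}
\def\T{{\mathcal T}}
\def\IE{{\mathbb E}}
\def\bA{{\mathbf A}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bS{{\mathbf S}}
\def\bd{{\mathbf d}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\Prb}[1]{\Pr\left\{ #1 \right\}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Short Proof of the Achievability Theorem for Linear Coding of
Irreducible Markov Sources over Finite Rings}
\author{Claude}
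\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Skoglund found a rate above which a finite-state, homogeneous,
irreducible Markov source can be compressed by linear mappings over a finite
ring with identity. Their proof uses Supremus typical sequences and joint
typicality for ergodic processes. This paper proves the same theorem with
neither. The encoder sends every $m$th symbol uncoded. The conditional
probabilities that govern decoding then factor over blocks, and the only limit
theorem needed is the law of large numbers for finite Markov chains. Periodic
chains, arbitrary initial distributions and non-commutative rings are all
covered.

The argument gives two further facts. The rate is stated through a minimum of
two entropy expressions, and the same one always attains the minimum. Also, the
rate cannot be lowered for left linear encoders over the given ring, when the
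labelling of the states is fixed and rate is counted by the number of output
symbols.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the following compression
problem.

\begin{problem}[Linear Coding of a Markov Source]\label{prb}
A source emits an irreducible Markov chain $X^{(1)}, X^{(2)}, \cdots$ whose
states are elements of a finite ring $\fR$. Write
$X^{n} = [X^{(1)}, \cdots, X^{(n)}]$. For which $R$ are there linear
\emph{encoders} $\phi : \fR^{n} \to \fR^{k}$, with
$k \log \abs{\fR} \leq nR$, and \emph{decoders} $\psi : \fR^{k} \to \fR^{n}$,
such that
\[
\Prb{ \psi(\phi(X^{n})) \neq X^{n} } \to 0 \quad \text{as } n \to \infty ?
\]
\end{problem}

\noindent Such an $R$ is called \emph{achievable with linear coding over
$\fR$}. Linearity is wanted because it lets a decoder recover the sum of
several separately encoded sources without recovering the sources, as
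K\"orner and Marton observed \cite{KM}.

For memoryless sources, the problem was treated over fields by Elias
\cite{Elias} and Csisz\'ar \cite{Csiszar}, over $\mathbb{Z}_{p^{r}}$ by
Krithivasan and Pradhan \cite{KP}, and over general finite rings by Huang and
Skoglund \cite{HSiid}. For Markov sources, the main theorem of Huang and
Skoglund \cite[Theorem IV.1]{HS} states that every rate above
\begin{align}
R_{0} = \max_{0 \neq \fI \leq_{l} \fR} \frac{\log \abs{\fR}}{\log \abs{\fI}}
\min\left\{ H(\bS_{\fR/\fI} | \pi), \;
H(\bP | \pi) - \lim_{n \to \infty} \frac{1}{n} H\big( Y_{\fR/\fI}^{n} \big)
\right\} \label{eq:R0}
\end{align}
is achievable. Here $\bP$ and $\pi$ are the transition matrix and invariant
distribution, $\fI$ runs over the non-zero left ideals,
$Y_{\fR/\fI}^{(l)} = X^{(l)} + \fI$ is the coset process, and $\bS_{\fR/\fI}$
consists of the stochastic complements of the cosets (see
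Section~\ref{sec:pre}). The results of \cite{HS} on computing functions are
derived from this theorem.

The proof in \cite{HS} starts from an asymptotic equipartition property for
strongly Markov typical sequences. It extends this to \emph{Supremus typical}
sequences, which are typical for the reduced chain on every non-empty set of
states, using the theory of reduced chains in \cite{Meyer}. Each term of the
minimum then gets its own counting lemma. The lemma for the second term invokes
Cover's joint typicality \cite{Cover}, and so rests on the
Shannon--McMillan--Breiman theorem for the coset process, which need not be
Markov. The Supremus approach is developed further in \cite{HSenc, HSsup}.

We replace all of this by two short lemmas.
\begin{enumerate}
\item Once every $m$th symbol is revealed, the conditional information of the
source given its cosets is a sum along a finite Markov chain. It therefore
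obeys the law of large numbers (Lemma~\ref{lma:lln}). Revealing these symbols
is a linear operation, and its cost in rate tends to zero as $m$ grows.

\item The first term of the minimum is never smaller than the second, because
conditioning reduces entropy (Lemma~\ref{lma:compare}). So the first term, for
which Supremus typicality was introduced, needs no coding argument. This
comparison was left undecided in \cite[Remark 8]{HS}.
\end{enumerate}
One union bound then proves the theorem. Beyond elementary facts about entropy
and finite Markov chains, the only result quoted in the proof is
Theorem~\ref{thm:ergodic}.

Several ingredients are borrowed. The random matrix, its collision probability
and the sorting of errors by left ideals come from \cite{HSiid, HS}. Decoding
by a threshold on conditional probabilities is standard in information-spectrum
theory \cite{Han}. Conditioning on the states at block boundaries is a familiar
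device for processes with memory; see, for example, Shuval and Tal \cite{ST}.
Inequality \eqref{eq:onestep} below appears, for stationary chains, in Geiger
and Kubin \cite[proof of Proposition 5]{GK} and in Geiger and Hofer-Temmel
\cite[(7)]{GH}. What this paper adds is the use of uncoded boundary symbols in
Problem~\ref{prb}, and the comparison with the stochastic complements, which we
have not seen elsewhere.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Logarithms are to base $2$. A function of one symbol acts on sequences
coordinatewise. The identity matrix is $\mathbf{1}$, and $\bP_{A,B}$ is the
submatrix of $\bP$ with rows in $A$ and columns in $B$. For a distribution
$\pi = [p_{i}]$ and a stochastic matrix $\bQ = [q_{i,j}]$, put
$H(\bQ | \pi) = - \sum_{i,j} p_{i} q_{i,j} \log q_{i,j}$.

\subsection{Markov Chains}

Every Markov chain below is finite-state and homogeneous. It may be periodic
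and may have any initial distribution. An irreducible chain with state space
$\sX$ and transition matrix $\bP = [p_{i,j}]$ has a unique invariant
distribution $\pi = [p_{i}]$, and all $p_{i}$ are positive.

\begin{theorem}[Law of Large Numbers, Theorem 1.10.2 of \cite{Norris}]
\label{thm:ergodic}
For an irreducible Markov chain with any initial distribution, and any
$f : \sX \to \mathbb{R}$,
\[
\frac{1}{n} \sum_{l=1}^{n} f\big( X^{(l)} \big) \to
\sum_{i \in \sX} p_{i} f(i) \quad \text{almost surely}.
\]
\end{theorem}

\noindent The averages are bounded, so their expectations have the same limit.

Let $\emptyset \neq A \subseteq \sX$. From any state, an irreducible chain
enters $A$ within $\abs{\sX}$ steps with positive probability. Hence the powers
of $\bP_{A^{c},A^{c}}$ tend to zero geometrically. The \emph{stochastic
complement} \cite{Meyer} associated with $A$ is
\begin{align}
\bS_{A} = \bP_{A,A} + \bP_{A,A^{c}} (\mathbf{1} - \bP_{A^{c},A^{c}})^{-1}
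\bP_{A^{c},A}
= \bP_{A,A} + \sum_{t \geq 1} \bP_{A,A^{c}} (\bP_{A^{c},A^{c}})^{t-1}
\bP_{A^{c},A}, \label{eq:S}
\end{align}
with $\bS_{\sX} = \bP$.

\subsection{Rings and Linear Mappings}

Throughout, $\fR$ is a finite ring with identity $1 \neq 0$, not necessarily
commutative. We write $\fI \leq_{l} \fR$ when $\fI$ is a \emph{left ideal},
that is, an additive subgroup closed under left multiplication by $\fR$. A
mapping is (left) \emph{linear} if it has the form $\bx \mapsto \bA \bx$ for a
matrix $\bA$ over $\fR$.

\begin{lemma}[cf. \cite{HSiid}]\label{lma:collision}
Let $\bd \in \fR^{n}$, and let $\fI = \fR d_{1} + \cdots + \fR d_{n}$ be the
left ideal generated by its entries. If $\bA$ is a uniformly random
$k \times n$ matrix over $\fR$, then $\Prb{\bA \bd = 0} = \abs{\fI}^{-k}$.
\end{lemma}

\begin{IEEEproof}
The mapping $[a_{1}, \cdots, a_{n}] \mapsto \sum_{l} a_{l} d_{l}$ is an additive
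homomorphism of $\fR^{n}$ onto $\fI$. The $k$ rows of $\bA$ fall in its kernel
independently, each with probability $1/\abs{\fI}$.
\end{IEEEproof}

\section{Skeletons, Conditional Entropy Rate and Stochastic Complements}
\label{sec:lemmas}

In this section $\{X^{(l)}\}$ is an irreducible Markov chain on $\sX$, $\Gamma$
is any function on $\sX$, and $Y^{(l)} = \Gamma(X^{(l)})$.

\begin{definition}[Skeleton and Cell]\label{def:cell}
Fix a prime $m > \abs{\sX}$ and let $b = \lfloor (n-1)/m \rfloor$. The
\emph{skeleton} $\sigma(\bx)$ of a sequence $\bx$ of length $n$ lists its
entries in positions $1, m+1, \cdots, bm+1$ and in all positions after $bm+1$.
It has at most $n/m + m$ entries. The \emph{cell} of $\bx \in \sX^{n}$ is
\[
C(\bx) = \left\{ \bx' \in \sX^{n} : \Gamma(\bx') = \Gamma(\bx), \;
\sigma(\bx') = \sigma(\bx) \right\}.
\]
Put $q(\bx) = \Prb{X^{n} = \bx} / \Prb{X^{n} \in C(\bx)}$, with $0/0 = 0$.
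\end{definition}

The cells partition $\sX^{n}$, and the sum of $q$ over any cell is at most $1$.

\begin{lemma}\label{lma:lln}
The limit $h = \lim_{n \to \infty} \frac{1}{n} H(X^{n} | Y^{n})$ exists and
does not depend on the initial distribution. For every prime $m > \abs{\sX}$,
the variable $-\frac{1}{n} \log q(X^{n})$ converges almost surely to a constant
$c_{m}$ with
\[
h - \frac{\log \abs{\sX}}{m} \leq c_{m} \leq h.
\]
\end{lemma}

\begin{IEEEproof}
For $\bw = [w_{0}, \cdots, w_{m}] \in \sX^{m+1}$, let
$p(\bw) = \prod_{l=1}^{m} p_{w_{l-1}, w_{l}}$. Let $\bar{p}(\bw)$ be the sum of
$p(\bw')$ over all $\bw'$ with the same first entry, last entry and
$\Gamma$-image as $\bw$. Cut the source into blocks that share their endpoints:
\[
W_{j} = \big[ X^{(jm+1)}, \cdots, X^{(jm+m+1)} \big], \quad j \geq 0.
\]
The probability of a sequence of length $n$ is the product of $p$ over its $b$
complete blocks, times a factor determined by its skeleton (the initial
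probability and the transitions after position $bm+1$). Within a cell, the
interiors of the blocks can be chosen independently of one another. So the
probability of the cell is the same expression with $\bar{p}$ in place of $p$.
Hence, almost surely,
\begin{align}
- \log q(X^{n}) = \sum_{j=0}^{b-1} \log \frac{\bar{p}(W_{j})}{p(W_{j})}.
\label{eq:sum}
\end{align}

The blocks form a Markov chain on $\{ \bw : p(\bw) > 0 \}$, which moves from
$\bw$ to $\bw'$ with probability $p(\bw')$ if $w_{0}' = w_{m}$. This chain is
irreducible. Indeed, given any two of its states $\bw$ and $\bw'$, the
transition graph of $\bP$ contains a walk from $w_{m}$ to $w_{0}'$, and a cycle
through $w_{0}'$ of length at most $\abs{\sX}$. That length is coprime to $m$.
Appending suitably many copies of the cycle makes the length of the walk a
multiple of $m$, and the walk then splits into blocks leading from $\bw$ to
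$\bw'$.

Apply Theorem~\ref{thm:ergodic} to \eqref{eq:sum}, noting that $b/n \to 1/m$.
It shows that $-\frac{1}{n} \log q(X^{n})$ converges almost surely to a
constant $c_{m}$ that does not depend on the initial distribution. Its
expectation, which is $\frac{1}{n} H(X^{n} | Y^{n}, \sigma(X^{n}))$, has the
same limit. Moreover,
\[
0 \leq H(X^{n} | Y^{n}) - H(X^{n} | Y^{n}, \sigma(X^{n}))
\leq H(\sigma(X^{n})) \leq (n/m + m) \log \abs{\sX}.
\]
So every limit point of $\frac{1}{n} H(X^{n} | Y^{n})$ lies in
$[c_{m}, \, c_{m} + \frac{1}{m} \log \abs{\sX}]$. Since $m$ can be arbitrarily
large, there is only one limit point $h$, and $h = \lim_{m} c_{m}$. All the
claims follow.
\end{IEEEproof}

\begin{lemma}\label{lma:compare}
Let $\bS$ be the block diagonal matrix with blocks $\bS_{A}$, where $A$ runs
over the non-empty fibres of $\Gamma$. Then
\[
h = H(\bP | \pi) - \lim_{n \to \infty} \frac{1}{n} H(Y^{n}) \leq H(\bS | \pi).
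\]
\end{lemma}

\begin{IEEEproof}
Let $\{U^{(l)}\}_{-\infty}^{\infty}$ be the stationary chain with transition
matrix $\bP$, and let $V = \Gamma(U^{(1)})$. By the chain rule,
\begin{align*}
H(X^{n}) &= H(X^{(1)}) + \sum_{l=1}^{n-1} H\big( X^{(l+1)} \big| X^{(l)} \big),\\
H(X^{n} | Y^{n}) &\leq H(X^{(1)}) +
\sum_{l=1}^{n-1} H\big( X^{(l+1)} \big| X^{(l)}, Y^{(l+1)} \big).
\end{align*}
The $l$th summand is $\IE f(X^{(l)})$, with $f(i) = H(U^{(1)} | U^{(0)} = i)$ in
the first line and $f(i) = H(U^{(1)} | U^{(0)} = i, V)$ in the second. By
Theorem~\ref{thm:ergodic}, the first line gives
$\frac{1}{n} H(X^{n}) \to H(\bP | \pi)$. This proves the equality, because
$H(X^{n} | Y^{n}) = H(X^{n}) - H(Y^{n})$. The second line gives
\begin{align}
h \leq H\big( U^{(1)} \big| U^{(0)}, V \big). \label{eq:onestep}
\end{align}

Let $-t \leq 0$ be the last time before time $1$ with $\Gamma(U^{(-t)}) = V$,
and let $L = U^{(-t)}$. Such a time exists almost surely, since the powers of
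each $\bP_{A^{c},A^{c}}$ tend to zero. For $i$ and $j$ in a fibre $A$, summing
over the values of $t$ produces the series \eqref{eq:S}:
\[
\Prb{L = i, \; U^{(1)} = j} = p_{i} \, [\bS_{A}]_{i,j}.
\]
Thus $H(U^{(1)} | L) = H(\bS | \pi)$.

Given $U^{(0)}$, the past $\{U^{(l)}\}_{l \leq 0}$ is independent of $U^{(1)}$.
This stays true when $V$, a function of $U^{(1)}$, is also given. As $L$ is
determined by the past and $V$,
\[
H\big( U^{(1)} \big| U^{(0)}, V \big)
= H\big( U^{(1)} \big| U^{(0)}, V, L \big)
\leq H\big( U^{(1)} \big| L \big) = H(\bS | \pi).
\]
With \eqref{eq:onestep}, this proves the inequality.
\end{IEEEproof}

\section{Achievability Theorem for One Markov Source}\label{sec:main}

Now let $\sX \subseteq \fR$. For a left ideal $\fI$, take
$\Gamma(x) = x + \fI$ in Section~\ref{sec:lemmas}. Denote the resulting $Y$,
$\bS$, $C$, $q$ and $h$ by $Y_{\fR/\fI}$, $\bS_{\fR/\fI}$, $C_{\fI}$, $q_{\fI}$
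and $h_{\fI}$. By Lemma~\ref{lma:compare}, the rate \eqref{eq:R0} equals
\begin{align}
R_{0} = \max_{0 \neq \fI \leq_{l} \fR}
\frac{\log \abs{\fR}}{\log \abs{\fI}} \, h_{\fI}. \label{eq:R0h}
\end{align}
The case $\sX = \fR$ of the next theorem gives \cite[Theorem IV.1]{HS}.

\begin{theorem}\label{thm:main}
Let $\{X^{(l)}\}$ be an irreducible Markov chain on a subset $\sX$ of a finite
ring $\fR$, and define $R_{0}$ by \eqref{eq:R0}. Fix $R > R_{0}$ and
$\epsilon > 0$. For all sufficiently large $n$ and all
$k \geq \lfloor nR / \log \abs{\fR} \rfloor$, there are a linear encoder
$\phi : \fR^{n} \to \fR^{k}$ and a decoder $\psi : \fR^{k} \to \fR^{n}$ such
that, under every initial distribution,
\[
\Prb{ \psi(\phi(X^{n})) \neq X^{n} } < \epsilon.
\]
\end{theorem}

\begin{corollary}[Theorem IV.2 of \cite{HS}]
Let $\{X^{(l)}\}$ be an irreducible Markov chain on a finite set $\sY$, and let
$\Phi : \sY \to \fR$ be an injection. With the states labelled by $\Phi$, every
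rate above the value of \eqref{eq:R0} for $\{\Phi(X^{(l)})\}$ is achievable
with linear coding over $\fR$. When $\fR$ is a field, this value is
$H(\bP | \pi)$.
\end{corollary}

\begin{IEEEproof}
Take $\sX = \Phi(\sY)$ in Theorem~\ref{thm:main}. In a field the maximum is
over $\fI = \fR$ alone, and $Y_{\fR/\fR}$ is constant.
\end{IEEEproof}

\begin{remark}
In \cite{HS} the condition on $k$ is also written as
$k > n R_{0} / \log \abs{\fR}$. The proof there fixes $R > R_{0}$ and takes
$k = \lfloor nR / \log \abs{\fR} \rfloor$, and we read the condition in the
same way. Some margin is necessary: for independent, identically distributed
bits with $\Prb{X^{(1)} = 1} \in (0, 1/2)$ and $k = \lfloor nR_{0} \rfloor + 1$,
the central limit theorem shows that the error probability cannot tend to zero.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We may assume that the initial distribution is $\pi$. Any other choice leaves
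$R_{0}$ unchanged, by Lemma~\ref{lma:lln}, and multiplies the error probability
of a fixed code by at most $1 / \min_{i} p_{i}$.

Pick $R' \in (R_{0}, R)$ and put $k' = \lceil nR' / \log \abs{\fR} \rceil$. By
\eqref{eq:R0h} there is an $\eta > 0$, independent of $n$, such that
\begin{align}
\abs{\fI}^{k'} \geq 2^{n (h_{\fI} + 2\eta)} \quad
\text{for all } 0 \neq \fI \leq_{l} \fR. \label{eq:margin}
\end{align}
Fix a prime $m > \abs{\sX}$ with $\frac{1}{m} \log \abs{\fR} < R - R'$.

\begin{enumerate}
\item Encoding:

Draw a uniformly random $k' \times n$ matrix $\bA$ over $\fR$, independently of
the source, and set
\[
\phi(\bx) = \big( \sigma(\bx), \, \bA \bx \big).
\]
This mapping is linear. It has at most $n/m + m + k'$ output symbols, which is
at most $\lfloor nR / \log \abs{\fR} \rfloor$ for large $n$. Pad the output
with zeros to length $k$.

\item Decoding:

Let
\[
\T = \left\{ \bx \in \sX^{n} : q_{\fI}(\bx) \geq 2^{-n(h_{\fI} + \eta)}
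\text{ for all } 0 \neq \fI \leq_{l} \fR \right\}.
\]
If exactly one member of $\T$ is mapped to the received word, the decoder
returns it. Otherwise it returns the zero sequence.

\item Error:

Decoding succeeds unless one of the following events occurs.
\begin{enumerate}
\item[$E_{1}$:] $X^{n} \notin \T$.
\item[$E_{2}$:] Some $\bx' \in \T \setminus \{X^{n}\}$ has
$\phi(\bx') = \phi(X^{n})$.
\end{enumerate}

\item Error Probability:

Lemma~\ref{lma:lln}, applied to each of the finitely many left ideals, gives
$\Prb{E_{1}} \to 0$.

For $E_{2}$, condition on $X^{n} = \bx$. Only those
$\bx' \in \T \setminus \{\bx\}$ with $\sigma(\bx') = \sigma(\bx)$ matter. Sort
them by the non-zero left ideal $\fI$ that the entries of $\bx' - \bx$
generate. Those with ideal $\fI$ lie in the cell $C_{\fI}(\bx)$. Since
$q_{\fI}$ sums to at most $1$ on this cell, there are at most
$2^{n(h_{\fI} + \eta)}$ of them. By Lemma~\ref{lma:collision}, each satisfies
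$\bA \bx' = \bA \bx$ with probability $\abs{\fI}^{-k'}$. So
\eqref{eq:margin} gives
\[
\Prb{E_{2}} \leq \sum_{0 \neq \fI \leq_{l} \fR} 2^{n(h_{\fI} + \eta)}
\abs{\fI}^{-k'} \leq 2^{\abs{\fR}} \, 2^{-n\eta} \to 0.
\]
\end{enumerate}

For large $n$ the error probability averaged over $\bA$ is below $\epsilon$.
Hence it is below $\epsilon$ for some fixed $\bA$.
\end{IEEEproof}

The coding argument used the bound $c_{m} \leq h$ of Lemma~\ref{lma:lln}. The
other bound shows that the theorem is sharp, a fact not needed elsewhere in the
paper. The idea of restricting attention to one coset is known from converses
for group codes; see, for example, \cite{SP}.

\begin{proposition}\label{prop:converse}
For the source of Theorem~\ref{thm:main}, fix $R < R_{0}$. For any sequence of
left linear encoders $\phi : \fR^{n} \to \fR^{k}$ with
$k \log \abs{\fR} \leq nR$, and any decoders, the error probability tends
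to~$1$.
\end{proposition}

\begin{IEEEproof}
Let $\fI$ attain the maximum in \eqref{eq:R0h}. There is an $\eta > 0$ with
$\abs{\fI}^{k} \leq 2^{n(h_{\fI} - 2\eta)}$ for all $n$. Take a prime
$m > \abs{\sX}$ with $\frac{1}{m} \log \abs{\sX} < \eta$. Each cell
$C_{\fI}(\bx)$ lies in a coset of $\fI^{n}$, and
$\phi(\fI^{n}) \subseteq \fI^{k}$. So $\phi$ takes at most $\abs{\fI}^{k}$
values on a cell, and at most that many members of the cell are decoded
correctly. Averaging over the cells,
\[
\Prb{ \psi(\phi(X^{n})) = X^{n} } \leq
\Prb{ q_{\fI}(X^{n}) > 2^{-n(h_{\fI} - \eta)} }
+ \abs{\fI}^{k} \, 2^{-n(h_{\fI} - \eta)}.
\]
The first term tends to zero by Lemma~\ref{lma:lln}, and the second is at most
$2^{-n\eta}$.
\end{IEEEproof}

\begin{remark}
Proposition~\ref{prop:converse} concerns a fixed ring, a fixed labelling of the
states and the rate $\frac{k}{n} \log \abs{\fR}$. It makes no claim about the
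rate $\frac{1}{n} \log \abs{\phi(\fR^{n})}$, which can be smaller.
\end{remark}

\section{Coding for Computing Markovian Functions}

Consider $s$ sources $\{X_{t}^{(l)}\}$ on finite alphabets $\sX_{t}$,
$1 \leq t \leq s$, and a function $g : \prod_{t} \sX_{t} \to \sY$. The rates
$[R_{1}, \cdots, R_{s}]$ are \emph{achievable for computing $g$} if each
$X_{t}^{n}$ can be encoded separately into at most $2^{nR_{t}}$ values, so that
$g(X_{1}^{n}, \cdots, X_{s}^{n})$ is recovered from the $s$ messages with error
probability tending to zero. As in \cite{HS}, the K\"orner--Marton argument
\cite{KM} carries Theorem~\ref{thm:main} over to this setting.

\begin{theorem}[Theorem V.2 of \cite{HS}]
Suppose that
\[
g(x_{1}, \cdots, x_{s}) = \theta\Big( \sum_{t=1}^{s} \kappa_{t}(x_{t}) \Big)
\]
for some functions $\kappa_{t} : \sX_{t} \to \fR$ and $\theta : \fR \to \sY$.
Suppose also that $Z^{(l)} = \sum_{t} \kappa_{t}(X_{t}^{(l)})$ is an
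irreducible Markov chain on a subset of $\fR$, and let $R_{0}$ be the value of
\eqref{eq:R0} for this chain. Then $[R, \cdots, R]$ is achievable for computing
$g$ whenever $R > R_{0}$.
\end{theorem}

\begin{IEEEproof}
Take $\phi$ and $\psi$ from Theorem~\ref{thm:main} for $\{Z^{(l)}\}$, with
$k = \lfloor nR / \log \abs{\fR} \rfloor$. Source $t$ sends
$\phi(\kappa_{t}(X_{t}^{n}))$. By linearity, the messages add up to
$\phi(Z^{n})$. The decoder applies $\psi$ and then $\theta$ to this sum, and is
correct whenever $\psi(\phi(Z^{n})) = Z^{n}$.
\end{IEEEproof}

Only the sum has to be Markov; the sources themselves need not be ergodic. The
examples in \cite{HS}, including the comparison of rings with fields, use the
coding theorems only through their statements. We do not revisit them.

\section{Conclusions}

The achievability theorem for linear coding of an irreducible Markov source
over a finite ring follows from the law of large numbers for a chain of blocks,
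one entropy comparison and a union bound. The comparison removes the stochastic
complements from the rate formula, though they still give an upper bound on the
rate that is easy to compute. The resulting value \eqref{eq:R0h} is the exact
threshold in Problem~\ref{prb}.

\end{document}
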